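\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Lf}{\mathsf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Time stepping for fully nonlinear HJB equations:\\
the worst-case number of steps is linear in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the number $N$ of time steps must grow with the dimension $d$ in the backward scheme behind the control randomization algorithm of \cite{KLP14}. We treat stochastic control problems with controlled, possibly degenerate volatility, and take conditional expectations to be exact. If the coefficients are bounded and Lipschitz in the Euclidean and Frobenius norms and the payoff is Lipschitz, the error is at most $C(d/N)^{1/4}$, with $C$ independent of $d$. As $d\to\infty$, the worst-case error vanishes if and only if $N/d\to\infty$. We then show that linear growth is already necessary in the uncertain correlation model, with pairwise correlations in $[-\delta,\delta]$. For large $d$ we construct a convex Lipschitz function of the log-prices for which every correlation strategy with at most $c(\delta)d$ switches on average, at arbitrary stopping times, misses a small universal fraction of the superreplication price. For a suitable convex set of correlation matrices, strategies with $o(d)$ switches miss almost all of it.
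\end{abstract}

\section{Introduction}

Our subject is the Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{eq:HJB}
\partial_tV+\sup_{a\in A}\left\{\mathcal L^aV+f(x,a)\right\}=0\ \text{ on }[0,T)\times\R^d,\qquad V(T,\cdot)=g,
\end{equation}
where $\mathcal L^aV=b(x,a)\cdot D_xV+\frac12\tr\big(\sigma\sigma^\top(x,a)D_x^2V\big)$ and $A$ is a compact subset of a Euclidean space. The number $v=V(0,0)$ is the value of the control problem
\begin{equation}\label{eq:control}
v=\sup_\alpha\E\Big[\int_0^Tf(X^\alpha_t,\alpha_t)dt+g(X^\alpha_T)\Big],\qquad
dX^\alpha_t=b(X^\alpha_t,\alpha_t)dt+\sigma(X^\alpha_t,\alpha_t)dW_t,\quad X_0^\alpha=0 .
\end{equation}
Controls are progressive $A$-valued processes on any filtered space carrying a Brownian motion $W$.

Kharroubi, Langren\'e and Pham \cite{KLP14} compute $v$ by simulating the state under a randomized control, as in \cite{KP15}, and then alternating regressions and maximizations backward in time. Take $N$ Euler steps of length $h=T/N$ and exact conditional expectations. Their scheme, indexed by the number of remaining steps, is then
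\begin{equation}\label{eq:scheme}
y_0=g,\qquad y_{k+1}(x)=\sup_{a\in A}\Big\{hf(x,a)+\E\,y_k\big(x+b(x,a)h+\sigma(x,a)W_h\big)\Big\},\qquad v_N:=y_N(0).
\end{equation}
Larger samples and richer regression bases serve only to approach $v_N$. The same is true of any method that optimizes a policy on this grid.

The method is meant for large $d$, so one needs to know how large $N$ must then be. In fixed dimension, Krylov \cite{Kry99} bounded the cost of freezing the control by $Ch^{1/6}$, and Jakobsen, Picarelli and Reisinger \cite{JPR19} by $Ch^{1/4}$. The scheme of \cite{KLP14} is analyzed in \cite{KLP15}. These works do not track the dimension, which enters through the derivatives of a mollifier. Without control, the Euler error is at most $C/\sqrt N$ in every dimension, so this dependence could be an artefact of the proofs. We show that it is real, and that it is linear.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|$ is the operator norm. We use the following assumptions.
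\begin{enumerate}
\item[(H1)] The functions $b,\sigma,f,g$ are continuous, and $L$-Lipschitz in $x$ for every $a$. Moreover $|b(0,a)|$, $|\sigma(0,a)|$, $|f(0,a)|\le L$. Here $L\ge1$.
\item[(H2)] $|b|,|\sigma|,|f|\le M$, where $M\ge1$.
\end{enumerate}

\begin{thm}\label{th:upper}
\emph{(i)} Under \emph{(H1)} and \emph{(H2)}, $|v-v_N|\le CM(d/N)^{1/4}$, where $C$ depends only on $L$ and $T$.

\emph{(ii)} Under \emph{(H1)} alone, $|v-v_N|\le C(d/N)^\beta$ for every $\beta\in(0,1/4)$, where $C$ depends only on $L$, $T$ and $\beta$.

\emph{(iii)} Let $\mathcal E(d,N)$ be the supremum of $|v-v_N|$ over all problems in dimension $d$ that satisfy \emph{(H1)} and \emph{(H2)} with $T=L=M=1$. If $d\to\infty$ and $N=N(d)$, then $\mathcal E(d,N)\to0$ if and only if $N/d\to\infty$.
\end{thm}

Necessity in (iii) comes from a simple example in which only one coordinate can move at a time. The main application of \cite{KLP14}, the uncertain correlation model, has no such obstruction: all assets move together, the set of covariances is convex, and the coefficients do not depend on the state. Our main result is that it still needs a number of steps proportional to $d$.

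In this model $T=1$, the prices are $S^i_t=S^i_0\exp(\sigma_iB^i_t-\sigma_i^2t/2)$ for $i\le d$, and the instantaneous correlation matrix $\rho_t$ of the Brownian motions $B^i$ is a control with values in $A$. With $X=B/\sqrt d$, the superreplication price of $g(X_1)$ is
\begin{equation}\label{eq:UCM}
v=\sup_\rho\E\,g(X^\rho_1),\qquad dX^\rho_t=(\rho_t/d)^{1/2}dW_t .
\end{equation}
If $g$ is $1$-Lipschitz, (H1) and (H2) hold with $L=M=1$. A \emph{switching control} is an adapted, right-continuous, piecewise constant control. We write $J$ for its number of jumps in $(0,1]$.

\begin{thm}\label{th:lower}
\emph{(i)} There is a universal constant $c_0>0$ with the following property. For each $\delta\in(0,1]$ there is $c>0$ and, for all large $d$, a convex $1$-Lipschitz function $g$ on $\R^d$ with $g(0)=0$, such that
\[
v\ge\sqrt\delta/2,\qquad\text{and}\qquad\E\,g(X_1^\rho)\le(1-c_0)\,v\quad\text{for every switching control with }\E J\le cd .
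\]
Here $A$ is any compact set of correlation matrices whose off-diagonal entries are at most $\delta$, and which contains $(1-\delta)I+\delta\zeta\zeta^\top$ for all $\zeta\in\{-1,1\}^d$.

\emph{(ii)} For each $\eps>0$ there is $c>0$ and, for all large $d$, a convex compact set $A$ of correlation matrices and a convex $1$-Lipschitz $g$ with $g(0)=0$, such that
\[
v\ge1-\eps,\qquad\text{and}\qquad\E\,g(X_1^\rho)\le\eps\quad\text{for every switching control with }\E J\le cd .
\]
\end{thm}

Part (i) covers the bounds $-\delta\le\rho^{ij}\le\delta$, of the kind used for two assets in \cite{KLP14}. It also covers the nondegenerate model $\rho\ge(1-\delta)I$. In \eqref{eq:UCM}, $v_N$ is the value of a switching control with $J\le N$. Hence, for $\eps<c_0\sqrt\delta/2$ and large $d$, the least $N$ that gives accuracy $\eps$ for all $1$-Lipschitz payoffs satisfies
\[
c(\delta)\,d\ \le\ N\ \le\ C\,d\,\eps^{-4}.
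\]
Nonuniform or adaptive grids do not improve the order in $d$. These are worst-case statements: our payoff is the maximum of exponentially many linear forms, and the constant $c_0$ given by the proof is very small.

The paper is organized as follows. Section \ref{sec:scheme} proves the upper bounds. Section \ref{sec:appli} treats the simple example and then the uncertain correlation model, and draws the consequences for the estimators of \cite{KLP14}. Section \ref{sec:concl} lists some open questions.

\section{Error of the backward scheme}\label{sec:scheme}

We assume (H1) and (H2) until Subsection \ref{sub:loc}, and continue the recursion \eqref{eq:scheme} for all $k\ge0$. The letter $C$ denotes constants depending only on $L$ and $T$, and $C_k$ denotes quantities of the form $Ce^{Ckh}$. The usual moment and stability estimates for SDEs and their Euler schemes rest on martingale inequalities in a Hilbert space and on Gronwall's lemma. With our norms, their constants do not depend on $d$.

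\begin{lem}\label{lem:elem}
We have $v_N\le v+CM/\sqrt N$ and $|v-g(0)|\le CM$. Moreover $\sup_x|y_k-y_j|\le CM(t+\sqrt t)$, where $t=|k-j|h$.
\end{lem}

\begin{proof}
By dynamic programming, $y_k$ is the value function of the controlled Euler scheme with $k$ steps. Using an optimal discrete control in \eqref{eq:control}, the first bound follows from the strong error of the Euler scheme. Over a time $t$, the state moves by at most $M(t+\sqrt t)$ in $L^1$, and the running reward is at most $Mt$ in absolute value. This gives the second bound, and the third when $j=0$. The general case follows because one step of \eqref{eq:scheme} does not increase uniform distances.
\end{proof}

It remains to bound $v-v_N$ from above. Following \cite{Kry99}, we turn the discrete solution into a smooth approximate supersolution of \eqref{eq:HJB}. The usual consistency estimate requires bounds on third or fourth derivatives. We use instead a one-sided estimate that requires only semiconvexity.

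\subsection{Regularizations}

Fix $\eps>0$. We shake the coefficients as in \cite{Kry99}, but replace the constraint on the shift by a quadratic penalty, as in the sup-convolution of \cite{LL86}. Let $u_0(x)=\sup_z\{g(z)-|z-x|^2/\eps\}$ and
\begin{equation}\label{eq:shaken}
u_{k+1}(x)=\sup_{a\in A,\ z\in\R^d}\Big\{hf(z,a)-\frac h\eps|z-x|^2+\E\,u_k\big(x+b(z,a)h+\sigma(z,a)W_h\big)\Big\}.
\end{equation}

\begin{lem}[shaking]\label{lem:shake}
The function $u_k$ is $C_k$-Lipschitz, $y_k\le u_k\le y_k+C_k\eps$, and $x\mapsto u_k(x)+(1+kh)|x|^2/\eps$ is convex.
\end{lem}

\begin{proof}
Convexity follows by induction, since for fixed $(a,z)$ the expectation in \eqref{eq:shaken} is an average of translates of $u_k$.

The function $u_0$ is $L$-Lipschitz and $g\le u_0\le g+L^2\eps/4$. Writing $z=x+e$, we see that $u_k$ is the value function of an Euler scheme with controls $(a_j,e_j)$. Its coefficients are evaluated at $(X_j+e_j,a_j)$, its terminal reward is $u_0$, and it pays the penalty $s^2/\eps$, where $s^2=h\sum_j\E|e_j|^2$. Using the same controls from two starting points gives the Lipschitz bound. Taking $e=0$ gives $u_k\ge y_k$. Finally, replacing $e$ by $0$ changes each $X_j$ by at most $C_ks$ in $L^2$. Therefore $u_k-y_k\le L^2\eps/4+\sup_s(C_ks-s^2/\eps)\le C_k\eps$.
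\end{proof}

\begin{lem}[one-sided consistency]\label{lem:cons}
Let $u$ be $\ell$-Lipschitz with $u+\Lambda|x|^2$ convex. Let $w(x)=\E u(x+G)$, where $G\sim\mathcal N(0,sI)$ is independent of $W$. Suppose that $\theta:=M^2h/(2s)<1$. Then, for a vector $b$ and a matrix $\sigma$ with $|b|,|\sigma|\le M$,
\[
\frac{\E w(x+bh+\sigma W_h)-w(x)}h\ge(1-\theta)\Big(b\cdot Dw+\frac12\tr(\sigma\sigma^\top D^2w)\Big)(x)-\theta M\ell-(\theta+h)\Lambda M^2 .
\]
\end{lem}

\begin{proof}
Mollification preserves the hypotheses, so we may assume that $u$ is smooth with bounded derivatives. For $t\le h$, the vector $G+\sigma W_t$ has covariance $sI+t\sigma\sigma^\top\ge sI$. Its density is therefore at least that of $G$ multiplied by
\[
\det(I+t\sigma\sigma^\top/s)^{-1/2}\ge e^{-t|\sigma|^2/(2s)}\ge1-\theta .
\]
Consequently, for any bounded function $\phi\ge-m$,
\begin{equation}\label{eq:minor}
\E\phi(x+G+\sigma W_t)\ge(1-\theta)\E\phi(x+G)-\theta m .
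\end{equation}
Let $F(x)=\E u(x+G+\sigma W_h)$. Apply It\^o's formula, and then \eqref{eq:minor} to $\phi=\frac12\tr(\sigma\sigma^\top D^2u)\ge-\Lambda M^2$:
\[
F(x)-w(x)\ge h(1-\theta)\tfrac12\tr(\sigma\sigma^\top D^2w(x))-h\theta\Lambda M^2 .
\]
Since $F+\Lambda|x|^2$ is convex, $F(x+bh)-F(x)\ge hb\cdot DF(x)-\Lambda M^2h^2$. By \eqref{eq:minor} with $\phi=b\cdot Du$, we have $b\cdot DF(x)\ge(1-\theta)b\cdot Dw(x)-\theta M\ell$. Adding these inequalities proves the lemma.
\end{proof}

\subsection{Randomization of the number of steps}

We return to continuous time by running a Poisson number of steps, a device familiar from Chernoff's product formula \cite{Che68}. A slightly increased intensity absorbs the factor $1-\theta$.

\begin{proof}[Proof of Theorem \ref{th:upper}(i)]
By Lemma \ref{lem:elem}, it suffices to bound $v-v_N$ from above when $N\ge d$. Set
\[
\eps=M\sqrt T\,(d/N)^{1/4},\qquad s=\eps^2/d,\qquad\text{so that}\qquad\theta=\frac{M^2h}{2s}=\frac12\sqrt{d/N}\le\frac12 .
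\]
Let $w_k(x)=\E u_k(x+G)$ with $G\sim\mathcal N(0,sI)$. Since $\E|G|^2=\eps^2$, Lemma \ref{lem:shake} gives $|w_k-y_k|\le C_k\eps$. Write \eqref{eq:shaken} at the point $x+G$, choose $z=x$, and take expectations. For every $a\in A$,
\[
w_{k+1}(x)\ge hf(x,a)-h\eps+\E\,w_k\big(x+b(x,a)h+\sigma(x,a)W_h\big).
\]
Apply Lemma \ref{lem:cons} with $\ell=C_k$ and $\Lambda=(1+kh)/\eps$. Both $\theta M$ and $(\theta+h)M^2/\eps$ are at most $C\eps$, so
\begin{equation}\label{eq:explicit}
\frac{w_{k+1}-w_k}{(1-\theta)h}\ge\mathcal L^aw_k+f(\cdot,a)-C_k\eps .
\end{equation}
Let $\Pi$ be a Poisson process of intensity $\lambda=1/((1-\theta)h)$, and put $w(t,x)=\E w_{\Pi_t}(x)$. For $t\le T$ we have $\E e^{Ch\Pi_t}=\exp(\lambda t(e^{Ch}-1))$, so $\E C_{\Pi_t}\le C$. The series defining $w$ can be differentiated term by term, and $w$ is $C^{1,2}$ with bounded derivatives. Averaging \eqref{eq:explicit} gives
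\[
\partial_tw=\lambda\E[w_{\Pi_t+1}-w_{\Pi_t}]\ge\mathcal L^aw+f(\cdot,a)-C\eps,\qquad w(0,\cdot)\ge g-C\eps .
\]
It\^o's formula for $w(T-t,X^\alpha_t)$ now yields
\[
v\le w(T,0)+C\eps\le\E\,y_{\Pi_T}(0)+C\eps .
\]
Finally $h\E|\Pi_T-N|\le T\sqrt{2/N}+2T\theta\le C\sqrt{d/N}$. By Lemma \ref{lem:elem} and Jensen's inequality, $\E y_{\Pi_T}(0)\le v_N+CM(d/N)^{1/4}$.
\end{proof}

\subsection{Localization}\label{sub:loc}

\begin{proof}[Proof of Theorem \ref{th:upper}(ii)]
Compose $b,\sigma,f$ with the projection onto the ball of radius $R\ge1$. The new coefficients satisfy (H1), and (H2) with $M=2LR$. They differ from the old ones by at most $L(|x|-R)^+\le L|x|^{p+1}R^{-p}$, for any $p\ge1$. The moments of the controlled diffusion and of its Euler scheme are bounded uniformly in the control, $N$ and $d$. By $L^2$ stability, $v$ and $v_N$ therefore change by at most $C(p)R^{-p}$. Part (i) gives $|v-v_N|\le C(p)R^{-p}+CR(d/N)^{1/4}$. For $N\ge d$, choose $R=(N/d)^{1/(4p+4)}$ with $p$ large. For $N<d$, choose $R=1$ and use Lemma \ref{lem:elem} in place of part (i).
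\end{proof}

\section{Applications}\label{sec:appli}

We now turn to lower bounds. In this section $T=1$, $b=0$ and $f=0$.

\subsection{A switching problem}

Let $A=\{0,e_1,\dots,e_d\}$, where $(e_i)$ is the canonical basis. Let $dX_t=\alpha_tdW_t$ with $W$ scalar, and take the $1$-Lipschitz payoff
\[
g(x)=-\frac1d\sum_{i=1}^d\Big|\,\sqrt d\,|x_i|-\frac12\Big| .
\]
In continuous time, run the coordinates of $\sqrt dX$ one after the other until each reaches $\pm1/2$. The total time needed has mean $1/4$ and variance $O(1/d)$, and $g\ge-1/2$ along the way. Hence $v\to0$ as $d\to\infty$.

On the grid, a step adds an $\mathcal N(0,d/N)$ variable to at most one coordinate of $\sqrt dX$. That coordinate lands within distance $r$ of $\pm1/2$ with probability at most $2r\sqrt{N/d}$. For $r=\frac14\min\{1,(d/N)^{3/2}\}$, the expected number of coordinates that end within distance $r$ of $\pm1/2$ is thus at most $d/2$. Hence $v_N\le-r/2$. With part (i), this proves Theorem \ref{th:upper}(iii). The example is similar in spirit to Zhai's lattice example for the high-dimensional central limit theorem \cite{Zha18}.

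\subsection{Uncertain correlation model}

Superreplication under uncertain volatility goes back to \cite{ALP95,Lyo95}. Monte Carlo schemes for several assets were proposed in \cite{GHL11} and \cite{KLP14}. Larger baskets have since been treated by machine learning in \cite{GMZ24} and by policy gradient methods in \cite{ACL26}. All these methods work on a time grid. Convergence of discrete-time models to the continuous one, in fixed dimension, is proved in \cite{DNS12}. We know of no earlier lower bound on the number of control dates in terms of the number of assets.

Our payoff rewards the state for following a binary tree whose nodes carry random sign vectors. Trees are the standard way to separate adaptive from non-adaptive strategies \cite{Lit88}, and random labels on a tree recall the tree codes of \cite{Sch96}. The difficulty here is that the controller may use many other correlation matrices, and may try to cross many levels of the tree in one step. We exclude this in two stages. First, only covariances with a large eigenvalue can earn anything. Second, a direction that crosses many levels has nearly Gaussian coordinates. Such a direction cannot carry a large eigenvalue when all coordinates have bounded variance.

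\paragraph{Notation.}
Let $\T$ be the binary tree of depth $n\ge1$. The children of a node $\nu$ are $\nu+$ and $\nu-$. The \emph{branch} $[\nu]$ consists of $\nu$ and its ancestors. A \emph{subtree} is a union of branches. For $x\in\R^\T$, let $\D x(\nu)=x(\nu+)-x(\nu-)$, with $\D x=0$ on the leaves. Then $|\D x|^2\le2|x|^2$, and if $x$ is supported on a subtree, so is $\D x$. Given vectors $\zeta_\nu\in\{-1,1\}^d$, define
\[
\Xi x=\frac1{\sqrt d}\sum_\nu x(\nu)\zeta_\nu\in\R^d .
\]
The first property below is a restricted isometry property for tree-sparse vectors, as in \cite{BCDH10}.

\begin{lem}[choice of signs]\label{lem:signs}
There is a universal $c_1>0$ such that, if $\eta\in(0,1/2]$ and $n\le c_1\eta^5d$, the $\zeta_\nu$ can be chosen with the following properties. For all $x,x'$ supported on a common subtree with at most $4n/\eta^3$ nodes, and all $t\in\R$,
\begin{align}
|\Xi x\cdot\Xi x'-x\cdot x'|&\le\eta|x||x'|,\label{eq:P1}\\
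\frac1d\#\big\{i:\sqrt d\,(\Xi x)_i\ge t\big\}&\ge\Pb\Big(\sum_\nu x(\nu)\epsilon_\nu\ge t\Big)-\eta,\label{eq:P2}
\end{align}
where the $\epsilon_\nu$ are independent symmetric signs.
\end{lem}

\begin{proof}
Choose the $\zeta_\nu$ independent and uniform. Put $m=4n/\eta^3\le4c_1\eta^2d$, and fix a subtree $F$ with at most $m$ nodes. The rows of $\sqrt d\,\Xi$, restricted to $F$, are $d$ independent uniform points of $\{-1,1\}^F$. For small $c_1$, \eqref{eq:P1} fails on $F$ with probability at most $2e^{-c\eta^2d}$, where $c$ is universal, by \cite[Theorem 4.6.1]{Ver18}.

Half-spaces of $\R^F$ have VC dimension at most $m+1$. So the largest deviation of the empirical measure of the rows on half-spaces has mean $O(\sqrt{m/d})$, see \cite[Section 8.3]{Ver18}. By the bounded differences inequality, \eqref{eq:P2} fails on $F$ with probability at most $e^{-c\eta^2d}$.

There are at most $2\cdot4^m$ such subtrees, and $\eta^2d\ge1/c_1$. A union bound concludes when $c_1$ is small.
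\end{proof}

We fix such vectors. Note that the conclusions of the lemma persist when $\eta$ is increased. Define
\begin{equation}\label{eq:payoff}
u_\ell=\frac1{\sqrt n}\,\Xi\D\one_{[\ell]}\quad\text{for each leaf }\ell,\qquad g(x)=\max_\ell u_\ell\cdot x .
\end{equation}
Since $|\D\one_{[\ell]}|^2=n$, we have $|u_\ell|^2\le1+\eta$. Thus $g$ is sublinear and $\sqrt{1+\eta}$-Lipschitz. We shall normalize it at the end.

\begin{lem}[following the tree]\label{lem:follow}
If $A$ contains $(1-\delta)I+\delta\zeta_\nu\zeta_\nu^\top$ for all $\nu$, then $v\ge\sqrt\delta(1-n^{-1/2})$.
\end{lem}

\begin{proof}
Let $\beta$ be a scalar Brownian motion. Start at the root with $Y_0=0$. At the node $\nu$, let $dY=\zeta_\nu d\beta/\sqrt d$ until $\beta$ has moved by $\pm n^{-1/2}$, and then pass to $\nu\pm$. A leaf $\ell$ is reached at a time $\tau$, after which we keep the direction $\zeta_\ell$. We have $Y_\tau=u_\ell$, $\E\tau=1$ and $\mathrm{Var}\,\tau=2/(3n)$. Hence
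\[
\E g(Y_1)\ge\E[Y_\tau\cdot Y_1]=\E[\tau\wedge1]\ge1-n^{-1/2}.
\]
If $W'$ is an independent $d$-dimensional Brownian motion, $X=\sqrt\delta\,Y+\sqrt{(1-\delta)/d}\,W'$ is an admissible state process. Jensen's inequality gives $\E g(X_1)\ge\sqrt\delta\,\E g(Y_1)$.
\end{proof}

\begin{lem}[reduction to a grid]\label{lem:grid}
Every switching control satisfies $\E g(X_1^\rho)\le v_N+4\sqrt{\E J/N}$, for every $N$.
\end{lem}

\begin{proof}
Freeze $\rho$ at the left end of each grid interval. The resulting control has value at most $v_N$, and differs from $\rho$ on at most $J$ intervals. Since $|(\rho/d)^{1/2}|=1$, the terminal states differ by at most $2\sqrt{\E J/N}$ in $L^2$. Finally, $g$ is $2$-Lipschitz.
\end{proof}

\subsection{Martingales on the tree}

In this subsection and the next, $(\F_t)$ is the filtration of a Brownian motion of any finite dimension, so all martingales are continuous. We say that a martingale $Y$ with $Y_0=0$ has \emph{rate} $\Sigma$ if $d\langle Y\rangle_t=\Sigma_tdt$.

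To an $\F_1$-measurable leaf $\Lf$ we associate the \emph{masses} $\mu_t(\nu)=\Pb(\nu\in[\Lf]\mid\F_t)$. They are martingales in $t$ and are nonincreasing along branches. They sum to $n+1\le2n$ over $\T$, and to at most $1$ over any set of pairwise incomparable nodes.

The next lemma is the main step. The Cauchy-Schwarz inequality bounds its left side by $\sqrt{n+1}$. The lemma says that this order is reached only if the rate has a large eigenvalue.

\begin{lem}[tree inequality]\label{lem:tree}
For each $\eps>0$ there is $K_\eps$, independent of $n$, such that every $\R^\T$-valued martingale $\Gamma$ whose rate satisfies $\tr\Sigma_t\le1$ obeys
\[
\E\max_\ell\sum_{\nu\in[\ell]}\Gamma_1(\nu)\le\sqrt n\,\Big[\eps+K_\eps\Big(\E\int_0^1\|\Sigma_t\|dt\Big)^{1/2}\Big].
\]
\end{lem}

\begin{proof}
Let $\Lf$ be a maximizing leaf and $\mu$ its masses. The left side equals
\begin{equation}\label{eq:cov}
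\E[\mu_1\cdot\Gamma_1]=\E\sum_\nu\langle\mu(\nu),\Gamma(\nu)\rangle_1 .
\end{equation}
We show that most of the variation of $\mu$ takes place, at each time, on a bounded number of segments of branches. On a segment, monotonicity confines $\mu$ close to a space of bounded dimension.

Fix an integer $Q\ge2$ and put $\gamma=1/Q$. For $1\le i\le Q$, let
\[
T_i(\nu)=\inf\{t:\mu_t(\nu)\ge(i+1)\gamma\},\qquad R_i(\nu)=\inf\{t\ge T_i(\nu):\mu_t(\nu)\le\gamma^3\},
\]
with $\inf\emptyset=\infty$. Call $\nu$ \emph{$i$-active} during $[T_i(\nu),R_i(\nu))$. Call it \emph{good} at time $t$ if, for some $i$, it is $i$-active and $\mu_t(\nu)\in I_i:=((i-1)\gamma,i\gamma]$.

\smallskip
\emph{Step 1: nodes that are not good carry little variation.}
Fix $\nu$ and write $m=\mu(\nu)$. Let $\phi$ satisfy $\phi(0)=\phi'(0)=0$ and $\phi''=2\cdot\one_{I_i}$. Then $\phi((i+1)\gamma)=3\gamma^2$, so by convexity $\phi(x)\le3\gamma x/(i+1)$ on $[0,(i+1)\gamma]$. By the It\^o-Tanaka formula,
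\[
\E\int_0^{T_i\wedge1}\one_{\{m_t\in I_i\}}d\langle m\rangle_t\le\frac{3\gamma m_0}{i+1}.
\]
Next, $\Pb(T_i\le1)\le m_0/\gamma$. A martingale with values in $[0,1]$ started from $\gamma^3$ has expected quadratic variation at most $\gamma^3$. So the expected variation of $m$ after $R_i$ is at most $\gamma^2m_0$. Summing over $i$ and $\nu$,
\begin{equation}\label{eq:bad}
\E\sum_\nu\int_0^1\one_{\{\nu\text{ not good}\}}d\langle\mu(\nu)\rangle_t\le\omega n,\qquad\omega:=2\gamma\big(1+3\log(Q+1)\big).
\end{equation}

\emph{Step 2: covering the good nodes by few blocks.}
Fix $i$. We maintain a list of branches that covers the $i$-active nodes. Whenever some nodes become $i$-active, we add their branches to the list and then prune it. To prune, take each $i$-active node with no $i$-active strict descendant, and keep one listed branch containing it, the first in a fixed order. All other branches are discarded for good. The nodes used in pruning are pairwise incomparable and have mass greater than $\gamma^3$. So the pruned list has at most $\gamma^{-3}$ branches. Between the finitely many updates, the set of $i$-active nodes can only shrink.

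Suppose that $[\nu]$ enters the list at time $s=T_i(\nu)$. All its nodes then have mass at least $(i+1)\gamma$. While it stays in the list, let $k_t$ be the number of its nodes whose mass has been at most $i\gamma$ at some time in $[s,t]$. By monotonicity, these are its $k_t$ deepest nodes. When $2^{r-1}<k_t\le2^r$ with $r\ge0$, we say that the \emph{block} $(i,\nu,r)$ is in use. It consists of the $2^r$ deepest nodes of $[\nu]$, or of all of them if there are fewer.

Each block $B$ is a deterministic set, in use during one stochastic interval, possibly empty. Counting all $i$, at most $\gamma^{-4}$ blocks are in use at any time. They cover the good nodes.

If $k_t$ reaches the value $k$ and no more while $[\nu]$ is listed, the blocks used by $[\nu]$ have total size at most $4k$. Each of these $k$ nodes completes a downcrossing of $[i\gamma,(i+1)\gamma]$ while $[\nu]$ is listed. A given downcrossing is counted by at most $\gamma^{-3}$ branches. By Doob's inequality, a node $\nu'$ makes on average at most $\mu_0(\nu')/\gamma$ such downcrossings. Summing over $\nu'$ and $i$,
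\begin{equation}\label{eq:size}
\sum_B\#B\cdot\Pb(B\text{ is used})\le8\gamma^{-5}n .
\end{equation}

\emph{Step 3: each block is nearly of bounded dimension.}
Fix an integer $q$. Cut each block $B$ into at most $q$ consecutive pieces of size at most $\lceil\#B/q\rceil$. Let $P_B$ be the orthogonal projection of $\R^B$ onto the vectors that are constant on each piece. The restriction $\mu^B_t$ of $\mu_t$ to $B$ is monotone with values in $[0,1]$, so its oscillations on the pieces sum to at most $1$. Hence, at all times,
\[
|(I-P_B)\mu_t^B|^2\le\#B/q,\qquad|P_B\mu_t^B|^2\le\#B .
\]
Both vectors are martingales. By optional stopping and \eqref{eq:size}, their expected quadratic variations during the periods of use, summed over $B$, are at most $8\gamma^{-5}n/q$ and $8\gamma^{-5}n$ respectively.

At each time, assign every good node to the first block in use that contains it. Define $\Gamma^B$ by $d\Gamma^B(\nu)=\one_{\{\nu\text{ assigned to }B\}}d\Gamma(\nu)$. The traces of the rates of the $\Gamma^B$ sum to at most $1$. Those of the $P_B\Gamma^B$ sum to at most $q\gamma^{-4}\|\Sigma_t\|$, because $P_B$ has rank at most $q$.

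Now split \eqref{eq:cov} into three parts: the nodes that are not good, the covariations of $(I-P_B)\mu^B$ with $\Gamma^B$, and those of $P_B\mu^B$ with $P_B\Gamma^B$. By \eqref{eq:bad} and the Kunita-Watanabe and Cauchy-Schwarz inequalities, their sum is at most
\[
\sqrt n\,\Big[\sqrt\omega+\big(8\gamma^{-5}/q\big)^{1/2}+\Big(8q\gamma^{-9}\,\E\int_0^1\|\Sigma_t\|dt\Big)^{1/2}\Big].
\]
Choose first $Q$ and then $q$ large.
\end{proof}

To transfer this estimate to $\R^d$, we replace $\mu$ by a martingale supported on a subtree small enough for Lemma \ref{lem:signs}.

\begin{lem}[sparse approximation]\label{lem:sparse}
Let $\Lf$ be an $\F_1$-measurable leaf with masses $\mu$. There is an adapted increasing family of subtrees $H_t$, with $\#H_t\le2n/\eta^2$, such that $z_t=(\mu_t-\eta)\one_{H_t}$ is a martingale, $dz_t=\one_{H_t}d\mu_t$, and
\begin{equation}\label{eq:sparse}
\E|\mu_1-z_1|^2\le4\eta n,\qquad\E\big|\sqrt n\,u_\Lf-\Xi\D z_1\big|^2\le16\eta n .
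\end{equation}
The coordinates of $\D(z_t-z_s)$ are bounded by $2$ in absolute value.
\end{lem}

\begin{proof}
Let $\tau_\nu=\inf\{t:\mu_t(\nu)\ge\eta\}$, and consider the subtrees $H'_t=\{\nu:\tau_\nu\le t\}$. The maximal inequality gives $\E\#H_1'\le2n/\eta$. So $\#H_1'>2n/\eta^2$ with probability at most $\eta$. Put
\[
H_t=\{\nu\in H'_t:\#H'_{\tau_\nu}\le2n/\eta^2\}.
\]
A node that enters $H$ at a positive time has mass exactly $\eta$, whence $dz=\one_Hd\mu$.

The vector $\mu_1-z_1$ equals $\eta$ on $H_1$ and $\one_{[\Lf]}$ elsewhere. Also $[\Lf]\subset H_1'$, and $H_1=H_1'$ outside an event of probability at most $\eta$. Therefore $\E|\mu_1-z_1|^2\le\eta^2\cdot2n/\eta+2n\eta$. The second bound follows from \eqref{eq:P1} on the subtree $H_1\cup[\Lf]$. The last assertion holds because the coordinates of $z$ lie in $[-\eta,1-\eta]$.
\end{proof}

\begin{prop}[only large eigenvalues earn]\label{prop:rank}
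For each $\eps>0$ there is $K'_\eps$, depending only on $\eps$, such that every $\R^d$-valued martingale $Y$ whose rate satisfies $\tr\Sigma_t\le1$ obeys
\[
\E g(Y_1)\le4\sqrt\eta+\eps+K_\eps'\Big(\E\int_0^1\|\Sigma_t\|dt\Big)^{1/2}.
\]
\end{prop}

\begin{proof}
Choose $\Lf$ with $g(Y_1)=u_\Lf\cdot Y_1$, and apply Lemma \ref{lem:sparse}. The linear map $\Theta_t:x\mapsto\Xi\D(\one_{H_t}x)$ has norm at most $2$, by \eqref{eq:P1}. With $\Gamma=\int\Theta^\top dY$, the It\^o isometry gives
\[
\sqrt n\,\E g(Y_1)\le4\sqrt{\eta n}+\E[\Xi\D z_1\cdot Y_1]=4\sqrt{\eta n}+\E[\mu_1\cdot\Gamma_1].
\]
Apply Lemma \ref{lem:tree} to $\Gamma/2$, with $\eps/2$ in place of $\eps$.
\end{proof}

\subsection{Piecewise constant correlations}

\begin{prop}[long steps lose a fixed fraction]\label{prop:gap}
There is a universal $\eta_0\in(0,1/2]$ with the following property. Suppose that $\eta\le\eta_0$ and $N\le\eta_0n$. Let $Y$ be an $\R^d$-valued martingale whose rate on $[k/N,(k+1)/N)$ is an $\F_{k/N}$-measurable matrix $\Sigma_k$, with diagonal entries at most $1/d$. Then $\E g(Y_1)\le1-\eta_0$.
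\end{prop}

\begin{proof}
We may increase $\eta$ to $\eta_0$. Suppose that $\E g(Y_1)>1-\eta$. We derive a contradiction when $\eta$ is a small enough universal constant. Put $\kappa=n/N\ge1/\eta$, and write $\Delta_k$ for increments over the $k$-th interval.

\smallskip
\emph{Step 1: choice of a time step.}
If $\eta+4\sqrt\eta\le1/4$, Proposition \ref{prop:rank} with $\eps=1/4$ gives
\[
\frac1N\sum_k\E\|\Sigma_k\|\ge\theta_0:=(2K'_{1/4})^{-2}.
\]
Choose $\Lf$ with $g(Y_1)=u_\Lf\cdot Y_1$, and let $z$ be given by Lemma \ref{lem:sparse}. We have
\[
\E|Y_1-u_\Lf|^2\le1+(1+\eta)-2(1-\eta)=3\eta .
\]
By \eqref{eq:sparse}, the martingale $\sqrt nY-\Xi\D z$ has terminal second moment at most $38\eta n$. Its increments are orthogonal, so
\[
\frac1N\sum_k\E e_k\le38\eta\kappa,\qquad\text{where }e_k:=\E\big[|\sqrt n\Delta_kY-\Xi\D\Delta_kz|^2\,\big|\,\F_{k/N}\big].
\]
It follows that $\|\Sigma_k\|-\theta_0/2-\theta_0e_k/(76\eta\kappa)$ has nonnegative mean over $k$ and the sample space. As $\|\Sigma_k\|\le1$, there is a $k$ such that, with positive probability,
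\begin{equation}\label{eq:step}
\|\Sigma_k\|\ge\theta_0/2,\qquad e_k\le76\eta\kappa/\theta_0 .
\end{equation}
From now on we work under the conditional law given $\F_{k/N}$, at a point where \eqref{eq:step} holds.

\smallskip
\emph{Step 2: the top eigenvector is close to a sparse combination.}
The vector $G=\sqrt n\Delta_kY$ has law $\mathcal N(0,\kappa\Sigma_k)$. Let $s$ be the sign of its component along a top eigenvector of $\Sigma_k$, and let $a=\E[sG]$. Then
\begin{equation}\label{eq:flat}
|a|^2=\frac2\pi\kappa\|\Sigma_k\|\ge\frac{\theta_0\kappa}\pi,\qquad|a_i|\le\E|G_i|\le\sqrt{\kappa/d}\quad\text{for all }i .
\end{equation}
Let $x$ be the average of $r=\lceil1/\eta\rceil$ independent copies of $s\,\D\Delta_kz$. It is supported on a subtree with at most $4n/\eta^3$ nodes, and its coordinates are bounded by $2$. Comparing $\Xi x$ with the corresponding average of copies of $sG$, we get
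\[
\E|\Xi x-a|^2\le2e_k+2\kappa/r\le C_*\eta\kappa,\qquad C_*:=2+152/\theta_0 .
\]
Fix a realization of $x$ with $|\Xi x-a|^2\le C_*\eta\kappa$. For small $\eta$, \eqref{eq:P1} and \eqref{eq:flat} give $|x|\ge\sqrt{\theta_0\kappa}/4$.

\smallskip
\emph{Step 3: a sparse combination has large coordinates.}
Let $p_0=\Pb(\mathcal N(0,1)\ge8/\sqrt{\theta_0})$. By the Berry-Esseen inequality,
\[
\Pb\Big(\sum_\nu x(\nu)\epsilon_\nu\ge2\sqrt\kappa\Big)\ge p_0-\frac{\max_\nu|x(\nu)|}{|x|}\ge p_0-8\sqrt{\eta/\theta_0}.
\]
For small $\eta$, \eqref{eq:P2} then shows that at least $p_0d/2$ coordinates satisfy $(\Xi x)_i\ge2\sqrt{\kappa/d}$. By \eqref{eq:flat}, this forces $|\Xi x-a|^2\ge p_0\kappa/2$. We reach a contradiction as soon as $C_*\eta<p_0/2$.
\end{proof}

The next lemma lets us apply Proposition \ref{prop:gap} under pairwise bounds on the correlations.

\begin{lem}\label{lem:box}
Let $\theta,\eps>0$ and $d\ge d_0(\theta,\eps)$. Let $\rho$ be a correlation matrix with $\rho^{ij}\le\delta$ for $i\ne j$. Then $(\rho/d)^{1/2}=\sigma'+\sigma''+\sigma'''$, where the three matrices depend measurably on $\rho$, the rows of $\sigma'$ have norm at most $\sqrt{\delta/d}$, and
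\[
\|\sigma''\|^2\le\theta,\qquad|\sigma''|\le1,\qquad|\sigma'''|\le\eps .
\]
\end{lem}

\begin{proof}
Let $P$ be the spectral projection of $\rho/d$ for the eigenvalues above $\theta$. Its rank is at most $1/\theta$. Put $\sigma''=(\rho/d)^{1/2}(I-P)$.

The rows $a_i$ of $\rho^{1/2}P$ lie in the unit ball of the range of $P$. Cut this ball into at most $K(\theta,\eps)$ cells of diameter at most $\eps/2$. Let $U$ be the set of indices of the rows in one cell. Since $\rho^{1/2}P\rho^{1/2}\le\rho$,
\[
\Big|\sum_{i\in U}a_i\Big|^2\le\sum_{i,j\in U}\rho^{ij}\le\delta(\#U)^2+\#U .
\]
Hence $|a_i|\le\sqrt\delta+(\#U)^{-1/2}+\eps/2$ for $i\in U$. For large $d$, it follows that
\[
\frac1d\sum_i\big((|a_i|-\sqrt\delta)^+\big)^2\le\frac{2K(\theta,\eps)}d+\frac{\eps^2}2\le\eps^2 .
\]
Take for the rows of $\sqrt d\,\sigma'$ the projections of the $a_i$ onto the ball of radius $\sqrt\delta$.
\end{proof}

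\begin{proof}[Proof of Theorem \ref{th:lower}(i)]
Put $\eps=\eta_0\sqrt\delta/12$. Choose $\theta>0$ with $K'_\eps\sqrt\theta\le\eps$, and $\eta\le\eta_0$ with $4\sqrt\eta\le\eps$. For large $d$, let $n=\lfloor c_1\eta^5d\rfloor$ and $N=\lfloor\eta_0n\rfloor$, and define $g$ by \eqref{eq:payoff}.

Run an optimal feedback policy of \eqref{eq:scheme} in the filtration of $W$. Lemma \ref{lem:box} splits the state as $X=Y'+Y''+Y'''$. Apply Proposition \ref{prop:gap} to $Y'/\sqrt\delta$, Proposition \ref{prop:rank} to $Y''$, and the Lipschitz bound to $Y'''$. Since $g$ is sublinear,
\[
v_N\le\sqrt\delta(1-\eta_0)+3\eps+2\eps .
\]
By Lemma \ref{lem:grid}, every switching control with $\E J\le\eps^2N/16$ has value at most
\[
\sqrt\delta(1-\eta_0)+6\eps=\sqrt\delta(1-\eta_0/2).
\]
By Lemma \ref{lem:follow}, $v\ge\sqrt\delta(1-\eta_0/4)$ for large $d$. As $\eps^2N/16\ge c(\delta)d$, the theorem holds for the payoff $g/\sqrt{1+\eta}$, with $c_0=\eta_0/4$.
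\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}(ii)]
Let $\eps<1$. Choose an integer $r\ge2$ with $K'_\eps\sqrt{2/r}\le\eps$, and let $\eta=\min\{1/r,\eps^2/16\}$. Put $n=\lfloor c_1\eta^5d\rfloor$ and $N=\lfloor\eps^2n/r\rfloor$. Let $A$ be the convex hull of the matrices $\zeta_\nu\zeta_\nu^\top$. Lemma \ref{lem:follow} gives $v\ge1-n^{-1/2}$.

Parametrize $A$ by probability vectors $p$ on $\T$. An optimal policy of \eqref{eq:scheme} can be realized as $X=\Xi Z$, where $dZ(\nu)=\sqrt{p(\nu)}\,dW^\nu$ and the $W^\nu$ are independent Brownian motions. Write $Z=Z'+Z''$, where $Z'$ collects the increments with $p(\nu)>1/r$. There are at most $r$ of them in each step.

The remaining weights, multiplied by $r$, lie in $[0,1]$ and sum to at most $r$. They are thus a convex combination of indicators of sets of at most $r$ nodes. By \eqref{eq:P1}, the rate of $\Xi Z''$ has operator norm at most $2/r$. Proposition \ref{prop:rank} gives $\E g(\Xi Z_1'')\le3\eps$.

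For $\Xi Z_1'$, choose a maximizing leaf and apply Lemma \ref{lem:sparse}. In each step, $\D\Delta_kz$ and $\Delta_kZ'$ are supported on a common subtree with at most $2n/\eta^2+2nr\le4n/\eta^3$ nodes. By orthogonality of increments and \eqref{eq:P1},
\begin{align*}
\sqrt n\,\E g(\Xi Z_1')&\le4\sqrt{\eta n}+\sum_k\E[\Xi\D\Delta_kz\cdot\Xi\Delta_kZ']\\
&\le4\sqrt{\eta n}+\sum_k\E\Big[2\sum_\nu|\Delta_kZ'(\nu)|+\eta|\D\Delta_kz||\Delta_kZ'|\Big]
\le4\sqrt{\eta n}+2\sqrt{rN}+4\eta\sqrt n .
\end{align*}
Here we used $\E|Z_1'|^2\le1$ and $\E|\D z_1|^2\le16n$, the latter by \eqref{eq:sparse}. So $\E g(\Xi Z_1')\le4\eps$, and $v_N\le7\eps$. By Lemma \ref{lem:grid}, switching controls with $\E J\le\eps^2N/16$ have value at most $8\eps$. It remains to divide $g$ by $\sqrt{1+\eta}$ and to replace $\eps$ by $\eps/8$.
\end{proof}

\subsection{Comparisons with \cite{KLP14} and \cite{KP15}}

\paragraph{The two estimators.}
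In \cite{KLP14} the price is estimated twice, once by the backward regressions and once by simulating the resulting policy. The gap between the two serves as an empirical confidence interval for the discretized price, and the time step is examined separately. With exact regressions and expectations, both estimators equal $v_N$. Theorem \ref{th:lower} shows that this separate examination cannot be done once for all dimensions. If $N\le cd$, the interval can have length zero and lie a fixed fraction below the true price.

\paragraph{Penalization.}
In \cite{KP15} the price is the limit as $p\to\infty$ of the solutions $Y^p_0$ of BSDEs with jumps. The randomized control has a finite intensity measure $\lambda(da)$, and the driver is the penalty $p\int_AU_t(a)^+\lambda(da)$. By Girsanov's theorem, $Y_0^p$ is the expectation of $g(X_1)$ when that intensity is changed to $(1+p\one_{\{U_t(a)>0\}})\lambda(da)$. It is thus the value of a switching control with $\E J\le(1+p)\lambda(A)$. In the setting of Theorem \ref{th:lower}(i), we obtain $Y_0^p\le(1-c_0)v$ whenever $(1+p)\lambda(A)\le cd$, whatever the choice of $\lambda$.

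\section{Conclusion}\label{sec:concl}

For Lipschitz control problems with controlled volatility, the worst-case number of time steps needed for a fixed small accuracy is proportional to the dimension. Time discretization thus causes no exponential growth of the cost, but it is not dimension-free. This is already so in the uncertain correlation model, even when it is nondegenerate and the switching times are chosen adaptively.

Several questions are left open here.
\begin{itemize}
\item We have determined the order in $d$ but not in the accuracy. We do not claim that the exponent $1/4$ in Theorem \ref{th:upper} is optimal.
\item The best constant $c_0$ is unknown. It would also be useful to identify classes of traded payoffs for which far fewer than $d$ steps suffice.
\item Theorem \ref{th:upper} covers neither drivers that depend on the solution and its gradient, nor the error of the empirical regressions.
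\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{ACL26} L.~A. Abbas-Turki, J.-F. Chassagneux, J.-P. Lemor, G.~Loeper and S.~Sananes. Stochastic policy gradient methods in the uncertain volatility model. arXiv:2605.06670, 2026.
\bibitem{ALP95} M.~Avellaneda, A.~Levy and A.~Par\'as. Pricing and hedging derivative securities in markets with uncertain volatilities. \emph{Appl. Math. Finance}, 2:73--88, 1995.
\bibitem{BCDH10} R.~Baraniuk, V.~Cevher, M.~Duarte and C.~Hegde. Model-based compressive sensing. \emph{IEEE Trans. Inform. Theory}, 56:1982--2001, 2010.
\bibitem{Che68} P.~R. Chernoff. Note on product formulas for operator semigroups. \emph{J. Funct. Anal.}, 2:238--242, 1968.
\bibitem{DNS12} Y.~Dolinsky, M.~Nutz and H.~M. Soner. Weak approximation of $G$-expectations. \emph{Stochastic Process. Appl.}, 122:664--675, 2012.
\bibitem{GMZ24} L.~Gouden\`ege, A.~Molent and A.~Zanette. Leveraging machine learning for high-dimensional option pricing within the uncertain volatility model. arXiv:2407.13213, 2024.
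\bibitem{GHL11} J.~Guyon and P.~Henry-Labord\`ere. The uncertain volatility model: a Monte Carlo approach. \emph{J. Comput. Finance}, 14(3), 2011.
\bibitem{JPR19} E.~R. Jakobsen, A.~Picarelli and C.~Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. \emph{Electron. Commun. Probab.}, 24:1--10, 2019.
\bibitem{KLP14} I.~Kharroubi, N.~Langren\'e and H.~Pham. A numerical algorithm for fully nonlinear HJB equations: an approach by control randomization. \emph{Monte Carlo Methods Appl.}, 20:145--165, 2014. arXiv:1311.4503.
\bibitem{KLP15} I.~Kharroubi, N.~Langren\'e and H.~Pham. Discrete time approximation of fully nonlinear HJB equations via BSDEs with nonpositive jumps. \emph{Ann. Appl. Probab.}, 25:2301--2338, 2015.
\bibitem{KP15} I.~Kharroubi and H.~Pham. Feynman-Kac representation for Hamilton-Jacobi-Bellman IPDE. \emph{Ann. Probab.}, 43:1823--1865, 2015.
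\bibitem{Kry99} N.~V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. \emph{Electron. J. Probab.}, 4(2):1--19, 1999.
\bibitem{LL86} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55:257--266, 1986.
\bibitem{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.
\bibitem{Lyo95} T.~Lyons. Uncertain volatility and the risk-free synthesis of derivatives. \emph{Appl. Math. Finance}, 2:117--133, 1995.
\bibitem{Sch96} L.~J. Schulman. Coding for interactive communication. \emph{IEEE Trans. Inform. Theory}, 42:1745--1756, 1996.
\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.
\bibitem{Zha18} A.~Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields}, 170:821--845, 2018.
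\end{thebibliography}

\end{document}
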